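# The Key Cost of Privacy for Local Information Sharing in Cloud-based Multi-sensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ statistically identical sensors, each measuring the sum of a finite-valued common process, a finite-valued private local process, and noise. The sensors send separate messages to a cloud, which must recover the common process with exponentially small error probability. We ask how much secret key the sensors must share so that the messages reveal nothing about the local processes of any $t$ of them. For $t=1$, a key of arbitrarily small entropy suffices. For fixed $t\ge2$, if no single measurement can distinguish two values of the common process without error, the key entropy must be at least $\gamma\lfloor t/2\rfloor\log M-O(1)$. The factor $\gamma$ is determined by a graph built from the two alphabets. It is $0$ if the graph has no edges, $1$ if it is any other disjoint union of stars, and $2$ otherwise. Two-bit messages attain this bound up to an additive constant whenever $t\le5$, or $\gamma\le1$, or the common process has at most four values. In the remaining cases our bounds are within a factor of two. Under the same condition on the measurements, for all alphabets and all fixed $t\ge2$, an average privacy loss $\epsilon\in[M^{-\lfloor t/2\rfloor},1]$ costs exactly $\gamma\log(1/\epsilon)+O(1)$.

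## I. Introduction

### A. Motivation

A sensor that reports on a public phenomenon also reports on its own surroundings. Nekouei, Skoglund and Johansson [1] quantified this effect for two ways of sharing measurements with a cloud. In their *local scheme*, each sensor sends its own estimate of the common process. For binary processes, they showed that the privacy loss of a sensor tends to a certain mutual information, which is in general positive. In their *global scheme*, the cloud sees only a noisy sum of the measurements, and under Gaussian noise the loss is $O(1/M)$.

The global scheme needs a channel that adds the signals and conceals the summands. Sensors that use separate links have no such channel, but they can be provided with a common secret. This leads to the question studied here: how much shared secret does it take to remove the privacy loss of local information sharing?

The difficulty is that the cloud receives many messages formed with the same short key. They must keep enough structure to identify the common process, and this structure can disclose the key.

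### B. Contributions

We use the additive model and the conditional entropy metric of [1], with identically distributed sensors. We allow arbitrary encoders, and we require an error probability that decays exponentially in $M$. Join two values $y,y'$ of the common process by an edge if $y+x=y'+x'$ for some values $x,x'$ of the local process. Let $\gamma\in\{0,1,2\}$ be determined by this graph as in the abstract.

1. If the common process has $n$ values, any key with $n$ values gives every individual sensor exactly zero privacy loss, with one-bit messages (Theorem 1).
2. If $\gamma\ge1$, the key entropy and the loss per sensor cannot both vanish. For groups of fixed size $t\ge2$, an average loss of at most $\epsilon$ requires key entropy at least
$$\gamma\log\min\{M^{\lfloor t/2\rfloor},1/\epsilon\}-O(1)$$
(Theorem 2).
3. This bound is attained for all alphabets when $M^{-\lfloor t/2\rfloor}\le\epsilon\le1$. It is attained with $\epsilon=0$ when $t\le5$, or $\gamma\le1$, or $n\le4$ (Theorem 3).

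The constructions work for every known noise distribution. The lower bounds need an overlap condition on the measurements, which Gaussian noise satisfies. Under that condition, the binary setting of [1] is settled for every fixed $t$.

### C. Related Work

The closest work on keys is by Kurri, Narayanan, Prabhakaran and Sahasranand [2]. They test between two classes of distributions while hiding which member of a class generated the data. They prove that this can be impossible without a key, and that a one-bit key suffices when there are three distributions in total. Their key flips all messages at once, and the example in Section IV uses the same device. For general classes they obtain keys of polynomial length from private simultaneous messages protocols [3]. We protect the sensors' local values, and we obtain matching logarithmic bounds on the key.

Rassouli, Rosas and Gündüz [4] studied disclosures that are independent of each individual sample. Their mechanism sees all the samples. Sun and Tay [5] designed keyless privacy mappings for decentralized detection. Wang and Wong [6] used zero-sum masks for event detection, and Yuan and Sun [7] determined the key entropy of linear secure aggregation. Secure summation gives a stronger guarantee than ours, but its key entropy is linear in the number of users.

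The term $\lfloor t/2\rfloor\log M$ is the classical seed length of $M$ unbiased $t$-wise independent bits [8], [9]; entropy versions appear in [10]. Our masks use the power-sum idea behind [8], and our approximate construction is in the spirit of small-bias spaces [11]. The lower bound uses the moment method for limited independence [12] and minimum distance estimation [13]. To our knowledge, the doubling of the seed length, and its characterization by the alphabets, are new.

Section II describes the model and Section III states the results. Section IV gives examples and Section V concludes. Proofs are in the appendices.

## II. System Model

The processes in [1] are i.i.d. in time. We use a fresh key at each time and drop the time index. Sensor $i\in\{1,\dots,M\}$ measures
$$Z^i=Y+X^i+N^i .$$
The common variable $Y$ has support $\mathcal Y=\{y_1,\dots,y_n\}\subset\mathbb R$. The local variables $X^i$ share a probability mass function $p$ with support $\mathcal X\subset\mathbb R$ of size $m$. Here $n,m\ge2$. The noises $N^i$ share a known distribution, and all these variables are mutually independent.

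Logarithms are natural. Constants may depend on the model, on $t$, and on the exponent $\alpha$ below, but not on $M$. The following condition is used only for lower bounds.

**Assumption 1.** For all $y,y'\in\mathcal Y$, the distributions of $Z^i$ given $Y=y$ and given $Y=y'$ are not mutually singular.

### 1) Estimation Problem

In a *keyed local scheme*, the sensors share a discrete key $K$ that is independent of the variables above and is not given to the cloud. We write $w_k=\Pr(K=k)$. Sensor $i$ forms a message $U^i$ from $Z^i$, $K$ and private randomness. The cloud knows the scheme and estimates $Y$ from $U=(U^1,\dots,U^M)$.

Message alphabets are arbitrary standard Borel spaces. The encoders may differ between sensors, and both they and the key may depend on $M$. The scheme is *reliable* if, for some $\alpha>0$, its error probability is at most $e^{-\alpha M}$ for all large $M$. This is the guarantee that [1, Lemma 3] gives for the original local scheme.

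### 2) Privacy Metric

For a set $A$ of sensors let $X^A=(X^i)_{i\in A}$. The average privacy loss of groups of size $t$ is
$$L_t=\binom Mt^{-1}\sum_{|A|=t}\big(H(X^A)-H(X^A\mid U)\big).$$
Thus $L_1$ is the loss of [1], averaged over the sensors, and $L_t=0$ means that *every* group of at most $t$ sensors is perfectly private.

### 3) Collision Graph

The *collision graph* has vertex set $\mathcal Y$. Distinct $y,y'$ are adjacent if $y+\mathcal X$ and $y'+\mathcal X$ intersect. A *star* is a connected graph with a vertex, its centre, that lies on every edge. Its other vertices are leaves. A single vertex counts as a star. Define
$$\gamma=\begin{cases}0&\text{if there is no edge,}\\ 1&\text{if there is an edge and every component is a star,}\\ 2&\text{otherwise.}\end{cases}$$

## III. Privacy Analysis of Keyed Local Schemes

### A. Privacy of Individual Sensors

A *profile* is a function $b:\mathcal Y+\mathcal X\to\mathbb R$. Its mean at $y$ is $\bar b(y)=\sum_xp(x)b(y+x)$. The first lemma collects the properties of the additive model that our constructions use.

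**Lemma 1.**

(a) For every profile $b$ there is a bounded measurable $h$ with $\mathsf E[h(s+N^i)]=b(s)$ for all $s\in\mathcal Y+\mathcal X$.

(b) For every $y\in\mathcal Y$ and $\beta:\mathcal Y\to\mathbb R$ there is a profile $b$ that is constant on $y+\mathcal X$ and has $\bar b=\beta$.

*Proof:* See Appendix A.

**Theorem 1.** Let $K$ have any fixed distribution with exactly $n$ values of positive probability. There is a reliable scheme with key $K$ and binary messages such that $L_1=0$ for every $M$.

*Proof:* See Appendix B.

The key may be heavily biased, so its entropy can be made arbitrarily small at the expense of the error exponent.

### B. Lower Bound on the Key Entropy

Let $g^k_{i,s}$ be the distribution of $U^i$ given $K=k$ and $Y+X^i=s$. Then $a^k_{i,y}=\sum_xp(x)g^k_{i,y+x}$ is its distribution given $K=k$ and $Y=y$. Omitting $i$ denotes the $M$-tuple over all sensors. For tuples $\mu$ of signed measures and $\phi$ of functions, put
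$$\langle\mu,\phi\rangle=\frac1M\sum_i\int\phi_i\,d\mu_i,\qquad \|\mu\|=\max_{|\phi_i|\le1}\langle\mu,\phi\rangle .$$
For a fixed integer $r\ge1$, call $k$ *heavy* if $w_k\ge M^{-2r}$. Given $\theta>0$, call $y$ *active* for $k$ if $\|g^k_{y+x}-a^k_y\|\ge\theta$ for some $x\in\mathcal X$. When $Y$ is active, someone who holds the key learns about the local variables.

**Lemma 2.** Under Assumption 1, for every reliable scheme there is $\theta>0$ such that the following hold for all large $M$ and all heavy $k$.

(a) $\|a^k_y-a^k_{y'}\|\ge8\theta$ whenever $y\ne y'$.

(b) If $\gamma\ge1$, some $y$ is active.

(c) If $\gamma=2$, there are distinct active $y,y'$ and points $s\in y+\mathcal X$, $s'\in y'+\mathcal X$ with $\|g^k_s-g^k_{s'}\|\le2\theta$.

*Proof:* See Appendix C.

The next lemma shows that a hint about the key must carry substantial information if it allows the cloud to predict the local variables.

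**Lemma 3.** Consider a reliable scheme. Fix $t\ge2$ and $c>0$, and put $r=\lfloor t/2\rfloor$ and $\delta=L_t+M^{-r}$. Condition on $Y=y$, fix $x\in\mathcal X$, and let $F_i=\mathbf 1\{X^i=x\}-p(x)$.

Let $V$ be a discrete variable generated from $K$ by a channel $P(v\mid k)$, conditionally independently of the local variables and messages. For any functions $\psi_i(u,v)\in[-1,1]$, any conditional probability mass function $Q(v\mid u)$ and any $\lambda>0$,
$$\Pr\Big(\frac1M\sum_i\psi_i(U,V)F_i\ge c,\ \ P(V\mid K)\le\lambda Q(V\mid U)\Big)\le C\sqrt{\lambda\delta}\tag{1}$$
for all large $M$. The constant $C$ does not depend on $M$, $V$, $\psi$, $Q$ or $\lambda$.

*Proof:* See Appendix D.

**Theorem 2.** Under Assumption 1, every reliable scheme satisfies the following.

(a) If $\gamma\ge1$, then $\liminf_{M\to\infty}\,(L_1+H(K))>0$.

(b) For fixed $t\ge2$, with the convention $1/0=\infty$,
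$$H(K)\ge\gamma\log\min\{M^{\lfloor t/2\rfloor},1/L_t\}-O(1).$$

*Proof:* See Appendix E.

By part (a), a single collision forces a non-vanishing loss in every reliable keyless local scheme, whatever the encoders.

The factor two in part (b) has the following origin. Take $y,y'$ from Lemma 2(c), in a suitable order. The part of the key that the cloud learns when $Y=y$ would let it predict the local variables when $Y=y'$. By Lemma 3, that part is worth about $\log(1/\delta)$. Since $y$ is active, a further $\log(1/\delta)$ must remain secret when $Y=y$.

### C. Schemes That Attain the Bound

**Theorem 3.** Fix $t\ge2$ and let $r=\lfloor t/2\rfloor$. For every noise distribution there are reliable schemes with two-bit messages and the following properties.

(a) For any $\epsilon=\epsilon_M\in[M^{-r},1]$, one can have $L_t\le\epsilon$ and $H(K)\le\gamma\log(1/\epsilon)+O(1)$.

(b) If $t\le5$, or $\gamma\le1$, or $n\le4$, one can have $L_t=0$ and $H(K)\le\gamma r\log M+O(1)$. If $\gamma=0$, no key is needed.

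(c) In all other cases, one can have $L_t=0$ and $H(K)\le2(2r-1)\log M+O(1)$.

*Proof:* See Appendix F.

Under Assumption 1, parts (a) and (b) match Theorem 2. In the cases of part (b), the least key entropy for perfect privacy of all groups of size $t$ is therefore
$$\gamma\lfloor t/2\rfloor\log M+O(1).$$
The leading term depends on neither the noise nor the probabilities, only on the two supports. For all alphabets and fixed $t\ge2$, an average group loss of order $1/M$ costs $\gamma\log M+O(1)$. This is the rate that [1] obtains for single sensors from the global scheme.

## IV. Numerical Examples

Take $\mathcal X=\mathcal Y=\{0,\frac12\}$, the alphabets simulated in [1]. Let $X^i$ be uniform and let the noise be zero-mean Gaussian with variance $\sigma^2$. Let $K$ be a uniform sign, and let sensor $i$ send $U^i\in\{-1,1\}$ with conditional mean $K\sin(\pi Z^i-\pi/4)$.

Put $\mu=e^{-\pi^2\sigma^2/2}/\sqrt2$. Given $Y+X^i=0,\frac12,1$, the message has mean $-K\mu$, $K\mu$, $K\mu$, respectively.

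- If $Y=\frac12$, the messages disclose the key but do not depend on the local variables.
- If $Y=0$, the other sensors' messages are independent of the key, so the key hides $X^i$ completely.

Hence $L_1=0$. The cloud decides $Y=\frac12$ when $|\sum_iU^i|>M\mu/2$. By Hoeffding's inequality, its error probability is at most $2\exp(-Me^{-\pi^2\sigma^2}/16)$. Pairs are not protected, since $U^1U^2$ is correlated with the event $X^1=X^2$.

The table gives the least key entropy for $L_t=0$, up to $O(1)$, for $\mathcal X=\{0,\frac12\}$ and Gaussian noise.

| $\mathcal Y$ | Collision graph | $t=2,3$ | $t=4,5$ |
|---|---|---|---|
| $\{0,\frac13\}$ | no edge | $0$ | $0$ |
| $\{0,\frac12\}$ or $\{0,\frac12,1\}$ | star | $\log M$ | $2\log M$ |
| $\{0,\frac12,\dots,\frac{n-1}2\}$, $n\ge4$ | longer path | $2\log M$ | $4\log M$ |

## V. Conclusions and Future Work

For identically distributed sensors, a key of arbitrarily small entropy gives each sensor perfect privacy, and a logarithmic key does the same for groups of fixed size. Under Assumption 1, we determined the optimal key entropy for groups up to an additive constant, with one exception. The exception is the regime in which $t\ge6$, $n\ge5$, $\gamma=2$ and the required loss is below $M^{-\lfloor t/2\rfloor}$. There our bounds differ by a factor smaller than two.

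We have not optimized the error exponent. We have also not considered sensors that disclose the key to the cloud.

## Appendix A: Proof of Lemma 1

(a) The attainable profiles form a linear space. If it is proper, there is a nonzero vector $(c_s)$ with $\sum_sc_s\mathsf E[h(s+N^i)]=0$ for all bounded $h$. Sines and cosines then give
$$\mathsf E[e^{\mathrm i\zeta N^i}]\sum_sc_se^{\mathrm i\zeta s}=0\qquad\text{for all }\zeta\in\mathbb R.$$
The first factor is nonzero near $\zeta=0$. The second is analytic, so it vanishes identically. This forces $c=0$, a contradiction.

(b) Start with $b\equiv\beta(y)$. Visit the values $y'>y$ in increasing order, and reset $b(y'+\max\mathcal X)$ so that $\bar b(y')=\beta(y')$. This point lies outside $y''+\mathcal X$ for all $y''<y'$, so no earlier requirement is disturbed. Then visit the values $y'<y$ in decreasing order and reset $b(y'+\min\mathcal X)$ in the same way. This point lies outside $y''+\mathcal X$ for all $y''>y'$. ∎

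## Appendix B: Proof of Theorem 1

Label the keys $1,\dots,n$. The functions $f_j=\mathbf 1\{K=j\}-w_j$, $j<n$, form a basis of the zero-mean functions of $K$. Let $(\tilde f_j)$ be the dual basis of this space, so that $\mathsf E[f_j\tilde f_l]=\mathbf 1\{j=l\}$.

Put $W_n=0$ and $W_j=\beta_jf_j$ for $j<n$. No $f_j$ takes the value zero, so we can choose nonzero $\beta_j$ for which $W_1,\dots,W_n$ have pairwise disjoint ranges.

For $j<n$, Lemma 1(b) gives a profile $b_j$ that is constant on $y_j+\mathcal X$ and has $\bar b_j(y_l)=\mathsf E[f_jW_l]$ for all $l$. Define functions of the key by $G_s=\sum_{j<n}b_j(s)\tilde f_j$. Then, for all $l$ and $x$,
$$\sum_{x'}p(x')G_{y_l+x'}=W_l,\qquad \mathsf E[G_{y_l+x}\mid W_l]=W_l.\tag{2}$$
The first identity is the expansion of $W_l$ in the dual basis. For the second, $G_{y_l+x}-W_l$ has mean zero, which settles $l=n$. For $l<n$ it is also orthogonal to $f_l$, because
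$$\mathsf E[f_lG_{y_l+x}]=b_l(y_l+x)=\bar b_l(y_l)=\mathsf E[f_lW_l].$$
The functions $1$ and $f_l$ span all functions of $W_l$, so (2) follows.

By Lemma 1(a), choose bounded $h_k$ with $\mathsf E[h_k(s+N^i)]=G_s(k)$, and $\eta>0$ with $\eta|h_k|\le1$ for all $k$. Sensor $i$ sends $U^i\in\{-1,1\}$ with conditional mean $\eta h_K(Z^i)$. The first identity in (2) gives
$$\Pr(U=u\mid Y=y_l,X^i=x)=2^{-M}\,\mathsf E\Big[(1+\eta u_iG_{y_l+x})\prod_{i'\ne i}(1+\eta u_{i'}W_l)\Big].$$
By the second identity, this does not depend on $x$. Since $X^i$ is independent of $Y$, it is independent of $U$.

Given $K$ and $Y=y_l$, the messages are i.i.d. with mean $\eta W_l(K)$, and this mean determines $l$. The cloud rounds the empirical mean to the nearest of the finitely many possible means. Hoeffding's inequality gives reliability. ∎

## Appendix C: Proof of Lemma 2

(a) Let $d_i$ be the total variation distance between $a^k_{i,y}$ and $a^k_{i,y'}$. By Assumption 1 and data processing, $d_i\le1-\rho$ for some $\rho>0$ that depends only on the model. The two product distributions of $U$ both dominate the product of the coordinatewise minima. That measure has mass $\prod_i(1-d_i)\ge\exp(-\sum_id_i/\rho)$. Therefore
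$$e^{-\alpha M}\ge w_k\min_{j}\Pr(Y=y_j)\,\exp\Big(-\sum_id_i/\rho\Big).$$
For heavy $k$ this gives $\|a^k_y-a^k_{y'}\|=\frac2M\sum_id_i\ge2\rho\alpha-O(\log M/M)$. Take $\theta=\rho\alpha/8$.

(b) Suppose that $y,y'$ are adjacent and both inactive. For a common point $s$ of $y+\mathcal X$ and $y'+\mathcal X$, both $a^k_y$ and $a^k_{y'}$ are within $\theta$ of $g^k_s$. This contradicts (a). So every edge has an active endpoint.

(c) It follows that a component that is not a star contains at least two active vertices. Choose two of them, $y$ and $y'$, at minimum distance. The interior vertices of a shortest path between them are inactive, and inactive vertices are never adjacent. Hence the distance is one or two.

At distance one, take $s=s'$ in the intersection. At distance two, with inactive middle vertex $y''$, take $s\in(y+\mathcal X)\cap(y''+\mathcal X)$ and $s'\in(y'+\mathcal X)\cap(y''+\mathcal X)$. Both $g^k_s$ and $g^k_{s'}$ are then within $\theta$ of $a^k_{y''}$. ∎

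## Appendix D: Proof of Lemma 3

Probabilities and expectations are conditional on $Y=y$. Given $U$, let $(K',F')$ be a conditionally independent copy of $(K,F)$, and put $R=\frac1M\sum_iF_iF_i'$. We first show that
$$\mathsf E[R^{2r}]=M^{-2r}\sum_{i_1,\dots,i_{2r}}\mathsf E\Big[\big(\mathsf E[F_{i_1}\cdots F_{i_{2r}}\mid U]\big)^2\Big]=O(\delta).\tag{3}$$

A tuple in which no index occurs exactly once has at most $r$ distinct indices. There are $O(M^r)$ such tuples, and each term is at most one.

For any other tuple, the product has mean zero and absolute value at most one. If $A$ is its set of indices, Pinsker's inequality bounds the term by $2I(X^A;U\mid Y=y)$. Completing the index set of a uniformly random tuple at random to size $t$ gives a uniformly random $t$-set, and can only increase this information. Moreover,
$$\Pr(Y=y)\,I(X^A;U\mid Y=y)\le I(X^A;U,Y)\le I(X^A;U)+H(Y\mid U),$$
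where these quantities refer to the unconditioned model. Reliability and Fano's inequality give $H(Y\mid U)=O(M^{-r})$. This proves (3).

Let $\mathcal F$ be the event in (1). Fix $U=u$. For each $v$ consider the measure
$$\mu_v(k,f)=\Pr(K=k,F=f\mid u)\,P(v\mid k)\,\mathbf 1_{\mathcal F}(k,f,u,v),$$
and denote its mass by $m_v$. Then $\sum_vm_v=\Pr(\mathcal F\mid u)$.

Suppose $m_v>0$, which implies $Q(v\mid u)>0$. The mean $\bar f$ of $f$ under $\mu_v/m_v$ satisfies $\frac1M\sum_i\psi_i(u,v)\bar f_i\ge c$. By Cauchy–Schwarz, $\frac1M\sum_i\bar f_i^2\ge c^2$. The left side is the mean of $R$ for two independent draws from $\mu_v/m_v$. Jensen's inequality therefore gives
$$c^{4r}m_v^2\le\sum_{k,f,k',f'}\mu_v(k,f)\mu_v(k',f')R^{2r}\le\lambda Q(v\mid u)\,\mathsf E\big[P(v\mid K')R^{2r}\mid u\big].$$
In the last step we used $P(v\mid k)\le\lambda Q(v\mid u)$ on $\mathcal F$ in the first factor, and then dropped both indicators.

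Divide by $Q(v\mid u)$ and sum over $v$. By Cauchy–Schwarz,
$$\Pr(\mathcal F\mid u)^2\le\sum_{v:\,m_v>0}\frac{m_v^2}{Q(v\mid u)}\le\lambda c^{-4r}\,\mathsf E[R^{2r}\mid u].$$
Averaging over $u$ and using Jensen's inequality and (3) proves (1). ∎

## Appendix E: Proof of Theorem 2

Write $p_{\min}=\min_xp(x)$.

(a) Suppose that $L_1+H(K)\to0$ along a subsequence. We have
$$I(X^i;U^i\mid Y,K)\le I(X^i;U)+H(Y\mid U)+H(K),$$
so the average of the left side over $i$ tends to zero. The most likely key $k$ has $w_k\ge e^{-H(K)}\to1$. By Lemma 2(b) with $r=1$, some $y$ is active for it. Pinsker's and Jensen's inequalities then give
$$\frac1M\sum_iI(X^i;U^i\mid Y=y,K=k)\ge p_{\min}\theta^2/2,$$
a contradiction.

(b) Let $r=\lfloor t/2\rfloor$ and $\delta=L_t+M^{-r}$. We may assume that $\gamma\ge1$, $\delta<1$ and $M$ is large. We will show that
$$\Pr(w_K\ge\lambda^{-\gamma})\le C'\sqrt{\lambda\delta}\qquad\text{for }1\le\lambda\le1/\delta.\tag{4}$$
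This suffices, because
$$H(K)=\gamma\int_0^\infty\Pr(w_K<e^{-\gamma v})\,dv\ge\gamma\int_0^{\log(1/\delta)}\big(1-C'\sqrt{\delta e^v}\big)dv\ge\gamma\log\frac1\delta-2\gamma C',$$
and $1/\delta\ge\frac12\min\{M^r,1/L_t\}$. Every key counted in (4) is heavy. There are at most $M^{2r}$ heavy keys, and we may assume that there is at least one.

*Step 1: Coupling.* Draw one key $K$. For each $y\in\mathcal Y$, run the scheme with this key and $Y=y$, using fresh local variables, noises and private randomness. Call this *experiment $y$*. Denote its messages by $U_y$ and its variables $F_i$ from Lemma 3 by $F_i^{y,x}$.

For all $y,y'$, $x$ and heavy $k,k'$, fix tuples of $[-1,1]$-valued functions that attain the norms $\|a^k_y-a^{k'}_{y'}\|$ and $\|g^k_{y+x}-a^k_y\|$. They form a family $\Phi$ of size $O(M^{4r})$.

Put $\xi=M^{-1/3}$. Let $\mathcal G$ be the event that, for all $y$, $x$ and $\phi\in\Phi$,
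$$\Big|\frac1M\sum_i\phi_i(U^i_y)-\langle a^K_y,\phi\rangle\Big|\le\xi,\tag{5}$$
$$\Big|\frac1M\sum_i\phi_i(U^i_y)F^{y,x}_i-p(x)\langle g^K_{y+x}-a^K_y,\phi\rangle\Big|\le\xi.\tag{6}$$
Given $K$, each expression is a centred average of independent bounded variables. Hoeffding's inequality and a union bound give $\Pr(\mathcal G^c)=O(M^{-r})=O(\sqrt{\lambda\delta})$.

Let $V_y=V_y(U_y)$ be a heavy key $k$ that minimizes
$$\max_{\phi\in\Phi}\Big|\frac1M\sum_i\phi_i(U^i_y)-\langle a^k_y,\phi\rangle\Big|.$$
Let $\mathcal H$ be the event that $\mathcal G$ holds and $K$ is heavy. On $\mathcal H$, (5) shows that this maximum is at most $\xi$ for both $k=K$ and $k=V_y$. The choice of $\Phi$ then gives
$$\|a_y^{V_y}-a_y^K\|\le2\xi.\tag{7}$$
Below, "with few exceptions" means outside an event of probability $O(\sqrt{\lambda\delta})$. We apply Lemma 3 a bounded number of times, always with $c=p_{\min}\theta/2$.

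*Step 2: What remains secret.* For each $y$ and $x$, apply Lemma 3 in experiment $y$ with $V=K$, so that $P(V\mid K)=1$. For heavy $k$ let $\psi_i(u,k)=\phi_i(u_i)$, where $\phi\in\Phi$ attains $\|g^k_{y+x}-a^k_y\|$. For other $k$ let $\psi_i=0$.

If $\mathcal H$ holds and $y$ is active for $K$, then by (6) the first condition in (1) holds for some $x$. With few exceptions the second condition then fails, that is, $Q(K\mid U_y)<1/\lambda$.

Taking $Q(k\mid u)=w_k$ and using Lemma 2(b) proves (4) for $\gamma=1$.

For $\gamma=2$, take $Q(k\mid u)=P_{K\mid V_y}(k\mid V_y(u))$. We obtain that on $\mathcal H$, with few exceptions,
$$P_{K\mid V_y}(K\mid V_y)<1/\lambda\quad\text{for every }y\text{ that is active for }K.\tag{8}$$

*Step 3: What is disclosed.* Let $\gamma=2$. On $\mathcal H$, take $y,y',s,s'$ from Lemma 2(c) for the key $K$. Let $\phi\in\Phi$ be the tuple that attains $\|a_y^{V_y}-a_{y'}^{V_{y'}}\|$. By (7) and Lemma 2(a), $\langle a^K_y-a^K_{y'},\phi\rangle\ge8\theta-8\xi$. Hence
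$$\langle g^K_s-a^K_y,-\phi\rangle+\langle g^K_{s'}-a^K_{y'},\phi\rangle=\langle a^K_y-a^K_{y'},\phi\rangle+\langle g^K_{s'}-g^K_s,\phi\rangle\ge6\theta-8\xi\ge2\theta.$$
So one of the two terms on the left is at least $\theta$.

Suppose it is the second. For fixed $y,y'$, the tuple $\phi$ is a function of $(U_{y'},V_y)$, and $V_y$ is independent of experiment $y'$ given $K$. Thus Lemma 3 applies in experiment $y'$ with
$$V=V_y,\qquad x=s'-y',\qquad \psi_i=\phi_i(U^i_{y'}),\qquad Q=P_{V_y}.$$
By (6), the first condition in (1) holds. With few exceptions, therefore,
$$P_{V_y\mid K}(V_y\mid K)>\lambda P_{V_y}(V_y).$$
Since $y$ is active, Bayes' rule and (8) give
$$w_K=P_{K\mid V_y}(K\mid V_y)\,\frac{P_{V_y}(V_y)}{P_{V_y\mid K}(V_y\mid K)}<\lambda^{-2}.$$

If instead the first term is at least $\theta$, exchange the roles of $y$ and $y'$ and use $-\phi$. This is allowed because $y'$ is also active. A union bound over the finitely many choices of $y,y',s,s'$ and the two cases proves (4). ∎

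## Appendix F: Proof of Theorem 3

Fix a prime $q>\max\{t,n\}$, which is odd, and a primitive complex $q$th root of unity $\omega$. Split the sensors into $n$ blocks of size at least $\lfloor M/n\rfloor$. Let $j(i)$ be the block of sensor $i$.

*Step 1: Profiles.* Each block $j$ receives a profile $b_j$ and is either *keyed* or *keyless*. For each $y$, it is also declared either *open* or *masked*. We require that:

- $b_j$ is constant on $y+\mathcal X$ if block $j$ is open for $y$;
- $\bar b_j(y)=0$ if block $j$ is masked for $y$;
- keyless blocks are always open;
- the vector $(\bar b_j(y))_j$ determines $y$.

If $\gamma\le1$, fix a centre in each component. Let $y_j$ lie in the component $\mathcal C$ with centre $y^\circ$. If $y_j=y^\circ$, block $j$ is keyless and $b_j=\mathbf 1_{\mathcal C+\mathcal X}$. Otherwise it is keyed and
$$b_j=\mathbf 1_{y_j+\mathcal X}-\pi_j\mathbf 1_{\mathcal C+\mathcal X},\qquad \pi_j=\Pr(y^\circ+X^i\in y_j+\mathcal X)<1.$$
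All keyed blocks are open when $y$ is a leaf and masked when $y$ is a centre. The first two requirements hold by the choice of $\pi_j$ and because non-adjacent vertices have disjoint translates of $\mathcal X$. The keyless blocks identify the component of $y$, and a keyed block has $\bar b_j(y)>0$ exactly when $y=y_j$. This gives the last requirement. If $\gamma=0$, no block is keyed.

If $\gamma=2$, block $n$ is keyless with $b_n=0$. Each block $j<n$ is keyed and is open only for $y=y_j$. Lemma 1(b) supplies a profile that is constant on $y_j+\mathcal X$ and has $\bar b_j(y_l)=\mathbf 1\{j=l\}$.

*Step 2: Key and messages.* The key consists of independent uniform vectors $\tau\in\mathbb F_q^n$, $S\in\mathbb F_q^D$ and, if $\gamma=2$, $S'\in\mathbb F_q^D$. It is omitted if $\gamma=0$. Thus
$$H(K)\le(\gamma D+n)\log q.\tag{9}$$
We will always have $D=O(\log M)$. Define subkeys by
$$\begin{aligned}S_j&=S&&\text{if }\gamma=1,\\ (S_1,S_2,S_3)&=(S,S',S+S')&&\text{if }\gamma=2,\ n\le4,\\ S_j&=S+jS'&&\text{if }\gamma=2,\ n\ge5.\end{aligned}$$
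Sensor $i$ has a public vector $v_i\in\mathbb F_q^D$, chosen below. It uses the linear form $\ell_i(K)=\tau_{j(i)}+v_i\cdot S_{j(i)}$ if its block is keyed, and $\ell_i=0$ otherwise.

Let $h_j$ realize $b_j$ as in Lemma 1(a), and choose $\eta>0$ with $\eta|h_j|\le1$ for all $j$. The message is a fourth root of unity $u$, drawn with probability
$$\tfrac14\Big(1+\eta\,h_{j(i)}(Z^i)\operatorname{Re}\big(u^{-1}\omega^{\ell_i(K)}\big)\Big).$$

*Step 3: Reliability.* Given $(Y,K)=(y,k)$, the messages are independent with means $\frac\eta2\bar b_{j(i)}(y)\omega^{\ell_i(k)}$. For $y\ne y'$, some block has $\bar b_j(y)\ne\bar b_j(y')$. Then $\bar b_j(y)\omega^a\ne\bar b_j(y')\omega^{a'}$ for all $a,a'$, because distinct real numbers have distinct $q$th powers.

Hence the mean vectors for $(y,k)$ and $(y',k')$ have squared Euclidean distance at least $c_0M$, for a constant $c_0>0$ and all $k,k'$. The cloud selects the mean vector nearest to $U$. By Hoeffding's inequality, each pair with an incorrect $y'$ is selected with probability at most $e^{-c_0M/8}$. There are polynomially many pairs, so the scheme is reliable for every choice of the $v_i$.

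*Step 4: A criterion for privacy.* Fix a $t$-set $A$ and a value $y$. Given $K$, $Y=y$ and $X^A=x^A$, the probability of $U=u$ is
$$\Psi\cdot\prod_{i\in A\text{ masked}}\Big(1+\eta\,b_{j(i)}(y+x_i)\operatorname{Re}\big(u_i^{-1}\omega^{\ell_i(K)}\big)\Big).$$
Here $\Psi$ does not depend on $x^A$, and it depends on $K$ only through the forms of the open sensors. Indeed, each masked sensor outside $A$ contributes the factor $1/4$.

Expand the product. Every term other than $1$ is a multiple of $\omega^{\Lambda(K)}$, where $\Lambda=\sum_{i\in B}\nu_i\ell_i$, the $\nu_i$ are signs, and $B\subseteq A$ is a nonempty set of masked sensors. If $\Lambda$ is outside the span of the open forms, then $\Lambda(K)$ is uniform and independent of them, so the term averages to zero. If this happens for all $y$ and all $\Lambda$, then $X^A$ is independent of $U$.

Suppose instead that some $\Lambda$ lies in that span. It then vanishes at every key at which the open forms vanish. Set the subkeys to zero and let $\tau$ be the unit vector of a masked block. Since $|B|<q$, this shows that $B$ is *balanced*: in each block it has equally many signs of each kind.

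Next set $\tau=0$, and let $S,S'$ be multiples of an arbitrary $T\in\mathbb F_q^D$, so that $S_j=c_jT$. We choose the multiples so that the open forms vanish.

- If $\gamma=1$, no keyed block is open. Take $S=T$, so $c_j=1$.
- If $\gamma=2$, $n\ge5$ and $y=y_l$, take $(S,S')=(-lT,T)$, so $c_j=j-l$.
- If $\gamma=2$ and $n\le4$, the choices $(0,T)$, $(T,0)$, $(T,-T)$ give $(c_1,c_2,c_3)=(0,1,1)$, $(1,0,1)$, $(1,-1,0)$. For $y=y_l$ with $l<n$, use the $l$th choice. For $y=y_n$, no keyed block is open. Use a choice that is nonzero on some block meeting $B$, and remove from $B$ the sensors with zero coefficient.

We conclude that $I(X^A;U)=0$ unless there is a nonempty balanced $B\subseteq A$ with
$$\sum_{i\in B}\nu_i\,c_{j(i)}\,v_i=0,\qquad c_{j(i)}\ne0.\tag{10}$$
Balance implies $|B|\le2r$. If $\gamma=1$ or $n\le4$, all the $c_{j(i)}$ are $\pm1$.

*Step 5: Part (a).* Choose the $v_i$ independently and uniformly. Any $t$ of them are linearly dependent with probability at most $q^{t-D}$. Hence some fixed choice leaves at most this fraction of the $t$-sets dependent. Only these sets can satisfy (10), so $L_t\le q^{t-D}\,t\log m$. Take $D=t+\lceil\log_q(tm/\epsilon)\rceil$ and use (9).

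*Step 6: Parts (b) and (c).* Let $\kappa$ be the least integer with $q^{\kappa-1}\ge M$. Identify the field $\mathbb F_{q^\kappa}$ with $\mathbb F_q^\kappa$ as a vector space. Choose distinct field elements $z_i$ such that the first coordinate of $z_i$ is $j(i)$, and put
$$v_i=(z_i,z_i^2,\dots,z_i^d),\qquad D=d\kappa.$$
By (9), $H(K)\le\gamma d\log M+O(1)$. Relation (10), together with balance, becomes
$$\sum_{i\in B}\nu_i\,c_{j(i)}\,z_i^{\,a}=0,\qquad a=0,1,\dots,d.\tag{11}$$
For $d=2r-1$, this contradicts the nonsingularity of Vandermonde matrices. That proves (c).

For (b), take $d=r$. Suppose first that all $c_{j(i)}$ are $\pm1$ after division by a common factor. This covers $\gamma=1$, $n\le4$, and every $B$ that lies in one block. Then (11) gives two disjoint nonempty sets of equal size at most $r$ with the same first $r$ power sums. Since $q>r$, Newton's identities force the sets to coincide, a contradiction.

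For $t\le5$, the only other possibility is that $r=2$ and $B$ consists of two sensors in a block $j$ and two in a block $j'\ne j$. After relabelling, (11) reads
$$c_j(z_1-z_2)=c_{j'}(z_3-z_4),\qquad c_j(z_1^2-z_2^2)=c_{j'}(z_3^2-z_4^2).$$
Both sides of the first equation are nonzero, so division gives $z_1+z_2=z_3+z_4$. Comparing first coordinates yields $2j=2j'$ in $\mathbb F_q$. This is impossible, because $q$ is odd and exceeds $n$. Hence $L_t=0$. ∎
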